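\documentclass[twocolumn,amsmath,amssymb,pra]{revtex4}

\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ketbrad}[1]{|#1\rangle\!\langle #1|}
\newcommand{\tr}[1]{\mathrm{tr}\left\{#1\right\}}
\newcommand{\la}{\left\langle}
\newcommand{\ra}{\right\rangle}
\newcommand{\td}{\mathrm{d}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\mrm}[1]{\mathrm{#1}}

\begin{document}

\title{The sharpened Holevo bound from a concave partition function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kafri and Deffner used a quantum fluctuation theorem to show that
$\chi-I\geq-\ln\gamma\geq0$, which sharpens Holevo's bound by a
measurement-dependent term. We give a short, self-contained proof. In place of
the Golden-Thompson inequality we observe that a certain partition function
starts at one with zero slope and is concave, which we check by differentiating
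twice. The proof covers finite ensembles and generalized measurements in finite
dimensions, with states of any rank. It includes the equality conditions, read
on the subspace where the measured observables are finite. A truncation extends
it to countable ensembles and measurements on a separable Hilbert space,
provided the average state has finite entropy.
\end{abstract}

\maketitle

Many inequalities of information theory have a counterpart in statistical
physics. One example is Holevo's bound \cite{hol73}, by which the information
$I$ that a measurement extracts from an ensemble of quantum states cannot exceed
the entropy difference $\chi$. Holevo's argument, later streamlined by Fuchs and
Caves \cite{fuc94}, compares the second derivatives of $\chi$ and $I$ along a
mixture of two states. Today the bound is usually deduced from the monotonicity
of relative entropy \cite{yue93,rus02}, whose short proofs go through integral
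representations \cite{rus07,fre23,yoe26}. Kafri and Deffner \cite{kaf12} started
instead from a quantum version of the Jarzynski equality \cite{jar97}. They
wrote $\chi-I$ as the mean of a random variable $\Delta a$, so that Jensen's
inequality gives $\chi-I\geq-\ln\gamma$ with $\gamma=\la e^{-\Delta a}\ra$. The
whole difficulty is then to show that $\gamma\leq1$. For this they dilate the
measurement to a projective one and invoke the Golden-Thompson inequality
\cite{gol65,tho65} in its version for semibounded operators \cite{rus72}. That
inequality is in turn proved with the Lie product formula and an iterated trace
inequality \cite{for14}, by pinching tensor powers \cite{sut17}, or through a
noncommutative binomial theorem \cite{kum26}. One can also reach $\gamma\leq1$
from the monotonicity of relative entropy by a variational duality
\cite{pet88,ber17}, or from Hansen's extension \cite{han14} of a concavity
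theorem of Lieb \cite{lie73}.

Our aim is to prove $\gamma\leq1$ without any of these results. We switch on the
measurement-dependent part of the final observable gradually, and show that the
resulting partition function is concave. This concavity is a special case of
Hansen's theorem, and the idea of bounding such a function by its tangent goes
back to Lieb. Both authors obtain concavity from a joint convexity theorem. What
we add is that the case needed here has a direct proof of a few lines. Only
scalars appear under the logarithms that vary, so the sign of the second
derivative follows from the convexity of the scalar exponential and one sum of
squares. We know of no earlier use of this shortcut. The fluctuation theorem,
the application of Jensen's inequality and the equality conditions are due to
Ref.~\cite{kaf12}, and we prove them in condensed form to keep the argument
complete. Dimensions and index sets are finite until the last step, where we
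allow them to be countable if the average state has finite entropy.

\subparagraph{General quantum fluctuation theorem}

Let a system in the state $\rho_0$ undergo a projective measurement of
$A^\mrm{i}=\sum_m a^\mrm{i}_m\Pi^\mrm{i}_m$, then a trace-preserving, completely
positive map $\mathbb{E}$, and then a projective measurement of
$A^\mrm{f}=\sum_n a^\mrm{f}_n\Pi^\mrm{f}_n$. The difference $\Delta a$ of the two
results takes the value $a^\mrm{f}_n-a^\mrm{i}_m$ in a run with outcomes $m,n$,
which has probability
$\tr{\Pi^\mrm{f}_n\,\mathbb{E}(\Pi^\mrm{i}_m\rho_0\Pi^\mrm{i}_m)}$. Put
$M^\mrm{i}(\rho_0)=\sum_m\Pi^\mrm{i}_m\rho_0\Pi^\mrm{i}_m$. Since
$\sum_m e^{a^\mrm{i}_m}\Pi^\mrm{i}_m\rho_0\Pi^\mrm{i}_m
=M^\mrm{i}(\rho_0)e^{A^\mrm{i}}$, linearity gives the fluctuation theorem
\begin{equation}
\label{ft}
\gamma\equiv\la e^{-\Delta a}\ra
=\tr{e^{-A^\mrm{f}}\,\mathbb{E}\big(M^\mrm{i}(\rho_0)\,e^{A^\mrm{i}}\big)}.
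\end{equation}
Averaging $x\geq1-e^{-x}$ with $x=\Delta a+\ln\gamma$ yields
\begin{equation}
\label{jensen}
\la\Delta a\ra\geq-\ln\gamma ,
\end{equation}
with equality if and only if $\Delta a=-\ln\gamma$ with probability one. This
last step applies to any random variable.

\subparagraph{Holevo's bound}

Alice sends the state $\rho_j$ with probability $\pi_j>0$. Bob performs a
measurement with elements $M_k\geq0$, $\sum_kM_k=\id$. Write
$\bar\rho=\sum_j\pi_j\rho_j$, $\pi_{k|j}=\tr{\rho_jM_k}$ and
$\pi_k=\tr{\bar\rho M_k}$. We compress all operators to the support of
$\bar\rho$ and discard the outcomes whose $M_k$ then vanishes, so that
$\bar\rho>0$ and $\pi_k>0$. With $I_{k,j}=\ln(\pi_{k|j}/\pi_k)$ and the von
Neumann entropy $S$, the two quantities to be compared are
\begin{equation}
\chi=S(\bar\rho)-\sum_j\pi_jS(\rho_j),\qquad
I=\sum_{j,k}\pi_j\pi_{k|j}I_{k,j}.
\end{equation}
To each word $j$ we attach the operator
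\begin{equation}
\label{K}
K_j=\ln\bar\rho+\sum_kI_{k,j}M_k .
\end{equation}
If some $\pi_{k|j}$ vanish, the corresponding coefficients are $-\infty$. We then
omit these terms and compress $K_j$ to the common kernel $\mc{K}_j$ of their
$M_k$; otherwise $\mc{K}_j$ is the whole space. Because $\tr{\rho_jM_k}=0$
implies $M_k\rho_j=0$, the subspace $\mc{K}_j$ contains the support of $\rho_j$.
Let $\hat P_j$ project onto that support. The sharpened bound is
\begin{equation}
\label{bound}
\chi-I\geq-\ln\gamma\geq0,\qquad
\gamma=\sum_j\pi_j\,\tr{e^{K_j}\hat P_j}.
\end{equation}

This $\gamma$ is the efficacy of Ref.~\cite{kaf12}. There
$M_k=\bra{0}\Pi_k\ket{0}$ for projectors $\Pi_k$ on the system and a probe, and
$\gamma=\mrm{tr}\{e^{-A^\mrm{f}}\rho_0e^{A^\mrm{i}}\}$ with
\begin{align*}
\rho_0e^{A^\mrm{i}}&=\sum_j\pi_j\hat P_j\otimes\ketbrad{0}\otimes\ketbrad{j},\\
-A^\mrm{f}&=\ln(\bar\rho\otimes\ketbrad{0})\otimes\id
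+\sum_{k,j}I_{k,j}\Pi_k\otimes\ketbrad{j}.
\end{align*}
As $\ln0=-\infty$, the observable $-A^\mrm{f}$ is finite exactly on the span of
the vectors $\ket{\psi}\ket{0}\ket{j}$ with $\psi\in\mc{K}_j$. On this span it
is given by the $K_j$, and on the orthogonal complement $e^{-A^\mrm{f}}$
vanishes. The two expressions for $\gamma$ therefore agree, and we have no
further need of the probe.

For the first inequality in \eqref{bound}, write
$\rho_j=\sum_mp_{jm}\ketbrad{u_{jm}}$ with $p_{jm}>0$ and orthonormal $u_{jm}$.
Let $v_{jn}$ be an orthonormal eigenbasis of $K_j$ in $\mc{K}_j$, with
eigenvalues $\kappa_{jn}$. Measuring in these two bases in succession produces
\begin{equation}
\label{delta}
\Delta a=\ln p_{jm}-\kappa_{jn}
\end{equation}
with probability $\pi_jp_{jm}|\langle v_{jn}|u_{jm}\rangle|^2$. Summing over $m$
and $n$ gives
\begin{equation}
\label{means}
\begin{split}
\la\Delta a\ra&=\sum_j\pi_j\,\tr{\rho_j(\ln\rho_j-K_j)}=\chi-I,\\
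\la e^{-\Delta a}\ra&=\sum_j\pi_j\,\tr{e^{K_j}\hat P_j}=\gamma ,
\end{split}
\end{equation}
and \eqref{jensen} applies.

For the second inequality it suffices to show, for each word, that
\begin{equation}
\label{key}
\tr{e^{K_j}}\leq1 .
\end{equation}
Fix $j$ and put $r_k=\pi_{k|j}/\pi_k$. For $0\leq t<1$ define, on the whole
space,
\begin{equation}
\label{path}
K(t)=\ln\bar\rho+\sum_k\ln(1-t+tr_k)\,M_k ,
\end{equation}
and consider the partition function $Z(t)=\tr{e^{K(t)}}$. With
$w_k=(r_k-1)/(1-t+tr_k)$ we have
\begin{equation}
W\equiv K'=\sum_kw_kM_k,\qquad K''=-\sum_kw_k^2M_k .
\end{equation}
Recall Duhamel's formula
$(e^K)'=\int_0^1e^{sK}We^{(1-s)K}\td s$, which comes from integrating
$\partial_s\,e^{sY}e^{(1-s)X}=e^{sY}(Y-X)e^{(1-s)X}$ over $s$ and letting
$Y\to X$. It gives $Z'=\tr{e^KW}$ and, in an eigenbasis of $K(t)$ with
eigenvalues $\lambda_a$,
\begin{align}
Z''&=\sum_{a,b}|W_{ab}|^2\int_0^1e^{s\lambda_a+(1-s)\lambda_b}\,\td s
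+\tr{e^KK''}\nonumber\\
&\leq\tr{e^K(W^2+K'')}\nonumber\\
&=-\sum_k\tr{e^K(w_k-W)M_k(w_k-W)}\leq0 .
\label{concave}
\end{align}
The second line holds because the exponential is convex, so that the integral is
at most $(e^{\lambda_a}+e^{\lambda_b})/2$. The third is checked by multiplying
out, using $\sum_kM_k=\id$. (These two steps are the usual proofs of
Bogoliubov's bound on the Duhamel two-point function \cite{dys78} and of
Kadison's inequality \cite{kad52}.) Thus $Z$ is concave. Moreover,
\begin{equation}
Z(0)=1,\qquad Z'(0)=\sum_k(r_k-1)\pi_k=0 ,
\end{equation}
and therefore $Z(t)\leq1$.

If all $r_k>0$, then $K(t)\to K_j$ as $t\to1$, and \eqref{key} follows. In
general, convexity of the exponential gives Peierls' inequality \cite{pei38},
\begin{equation}
\label{peierls}
\sum_ne^{\bra{v_{jn}}K(t)\ket{v_{jn}}}
\leq\sum_n\bra{v_{jn}}e^{K(t)}\ket{v_{jn}}\leq Z(t).
\end{equation}
The $M_k$ with $r_k=0$ annihilate every $v_{jn}$, so the left side tends to
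$\tr{e^{K_j}}$. This proves \eqref{key} and with it the bound \eqref{bound}.

\paragraph*{Equality conditions}

Let $\hat Q_j$ project onto $\mc{K}_j$. Then $\chi-I=-\ln\gamma$ if and only if,
for all $j$,
\begin{equation}
\label{equality}
\hat Q_j\Big(\ln\rho_j-\ln\bar\rho-\sum_kI_{k,j}M_k\Big)\hat P_j
=-\ln(\gamma)\,\hat P_j .
\end{equation}
Here $\ln\rho_j$ is taken on the support of $\rho_j$, and the terms with
$\pi_{k|j}=0$ are again omitted. Indeed, equality in \eqref{jensen} means that
\begin{equation}
(\ln p_{jm}-\kappa_{jn}+\ln\gamma)\,\langle v_{jn}|u_{jm}\rangle=0
\end{equation}
for all $j,m,n$. Since the $v_{jn}$ span $\mc{K}_j$, this says that
$K_j\ket{u_{jm}}=\ln(\gamma p_{jm})\ket{u_{jm}}$, which is
Eq.~\eqref{equality}. It follows that $\chi=I$ if and only if the left side of
\eqref{equality} vanishes for all $j$. In one direction, $\chi=I$ forces
$\gamma=1$ and equality in \eqref{bound}. In the other, the first line of
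\eqref{means} gives $\chi-I=0$.

When $\bar\rho$ has full rank from the outset and no $\pi_{k|j}$ vanishes, we
have $\hat Q_j=\id$, and \eqref{equality} is Eq.~(19) of Ref.~\cite{kaf12} as
printed. Otherwise that equation contains infinite terms and has to be read on
$\mc{K}_j$, as we have done. The projector $\hat Q_j$ cannot be left out. To see
this, take the equiprobable qubit states
$\psi_\pm=(\cos\theta,\pm\sin\theta)$ with $0<\theta<\pi/4$, and the measurement
$M_\pm=\epsilon(\id-\ketbrad{\psi_\mp})$, $M_0=\id-M_+-M_-$. Then $\mc{K}_\pm$
is spanned by $\psi_\pm$, so $\Delta a$ is constant by symmetry and
$\chi-I=-\ln\gamma$. Yet for small $\epsilon>0$ the vector $\psi_+$ is not an
eigenvector of $\ln\bar\rho+(\ln2)M_+$.

\paragraph*{Infinite dimensions}

The bound and the equality conditions remain valid on a separable Hilbert space,
with countably many words and outcomes, if $S(\bar\rho)<\infty$. Fix $j$ and note
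that $r_k\leq1/\pi_j$. We read \eqref{K} as a quadratic form. After adding
$\ln\pi_j$ it is a sum of nonpositive closed forms, and hence closed
\cite{sim78}. It defines a self-adjoint operator $K_j$ on the closure $\mc{K}_j$
of its domain. Since $K_j\leq\ln\bar\rho-\ln\pi_j$, the min-max principle
provides an eigenbasis $v_{jn}$. The $u_{jm}$ lie in the form domain, because
$-\tr{\rho_j\ln\bar\rho}\leq S(\bar\rho)/\pi_j$ and
$\sum_k\pi_kr_k|\ln r_k|<\infty$.

Let $E_N$ project onto the first $N$ eigenvectors of $\bar\rho$, and let $Z_N(t)$
be the partition function of $K(t)$ compressed to the range of $E_N$. For $t<1$
the coefficients in \eqref{path} and their derivatives are bounded in $k$,
locally uniformly in $t$. So \eqref{concave} applies, and the tangent at $t=0$
gives
\begin{equation}
Z_N(t)\leq\sum_k(1-t+tr_k)\,\tr{\bar\rho E_NM_k}\leq1 .
\end{equation}
Take finitely many $n$ and put $\phi_n=E_Nv_{jn}$, which is nonzero for large
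$N$. Since $\sum_n\ketbrad{\phi_n}\leq E_N$, we find as in \eqref{peierls}
\begin{equation}
\sum_n\|\phi_n\|^2\,
e^{\bra{\phi_n}K(t)\ket{\phi_n}/\|\phi_n\|^2}\leq1 .
\end{equation}
Let $N\to\infty$, and then $t\to1$ by dominated convergence, using
$|\ln(1-t+tr_k)|\leq|\ln r_k|$. This proves \eqref{key}, so that $\gamma\leq1$
and $\kappa_{jn}\leq0$. The mean of $-\kappa_{jn}$ is $S(\bar\rho)-I$, which lies
between $0$ and $S(\bar\rho)$. Hence
$1-e^{-\Delta a}\leq\Delta a\leq-\kappa_{jn}$ shows that $\Delta a$ is
integrable. Equation~\eqref{means} and the equality conditions now follow as
before, with \eqref{equality} understood as the eigenvalue equation
$K_j\ket{u_{jm}}=\ln(\gamma p_{jm})\ket{u_{jm}}$.

\subparagraph{Concluding remarks}

Apart from Jensen's inequality, the sharpened bound rests on the three lines of
Eq.~\eqref{concave}. The number $1-t+tr_k$ is the likelihood ratio of outcome $k$
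for the state $(1-t)\bar\rho+t\rho_j$, so our path is a mixture of the kind used
in Refs.~\cite{hol73,fuc94}. Following a partition function along it, rather than
an entropy, removes the need to differentiate an operator logarithm and bounds
$\gamma$ directly. Nothing in \eqref{concave} depends on the choice of $\bar\rho$
or of the $r_k$. For Hermitian matrices $A$ and $B$, replace $\ln\bar\rho$ by
$A$, and let $M_k$ and $\ln r_k$ be the spectral projectors and eigenvalues of
$B$. Then $Z(1)\leq Z(0)+Z'(0)$ reads $\tr{e^{A+B}}\leq\tr{e^Ae^B}$, so the same
calculation also proves the Golden-Thompson inequality.

\begin{thebibliography}{99}

\bibitem{hol73} A.~S. Holevo, Probl. Inf. Transm. \textbf{9}, 177 (1973).

\bibitem{fuc94} C.~A. Fuchs and C.~M. Caves, Phys. Rev. Lett. \textbf{73}, 3047
(1994).

\bibitem{yue93} H.~P. Yuen and M. Ozawa, Phys. Rev. Lett. \textbf{70}, 363
(1993).

\bibitem{rus02} M.~B. Ruskai, J. Math. Phys. \textbf{43}, 4358 (2002).

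\bibitem{rus07} M.~B. Ruskai, \emph{Another short and elementary proof of strong
subadditivity of quantum entropy}, arXiv:quant-ph/0604206.

\bibitem{fre23} P.~E. Frenkel, Quantum \textbf{7}, 1102 (2023).

\bibitem{yoe26} G. Yoeli and G. Gour, \emph{A half-page proof of Frenkel's
integral formula}, arXiv:2612.06196.

\bibitem{kaf12} D. Kafri and S. Deffner, \emph{Holevo's bound from a general
quantum fluctuation theorem}, arXiv:1207.2978.

\bibitem{jar97} C. Jarzynski, Phys. Rev. Lett. \textbf{78}, 2690 (1997).

\bibitem{gol65} S. Golden, Phys. Rev. \textbf{137}, B1127 (1965).

\bibitem{tho65} C.~J. Thompson, J. Math. Phys. \textbf{6}, 1812 (1965).

\bibitem{rus72} M.~B. Ruskai, Commun. Math. Phys. \textbf{26}, 280 (1972).

\bibitem{for14} P.~J. Forrester and C.~J. Thompson, J. Math. Phys. \textbf{55},
023503 (2014).

\bibitem{sut17} D. Sutter, M. Berta, and M. Tomamichel, Commun. Math. Phys.
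\textbf{352}, 37 (2017).

\bibitem{kum26} R. Kumar and R. Meka, \emph{A non-commutative binomial theorem,
extensions, and applications}, arXiv:2611.33774.

\bibitem{pet88} D. Petz, Commun. Math. Phys. \textbf{114}, 345 (1988).

\bibitem{ber17} M. Berta, O. Fawzi, and M. Tomamichel, Lett. Math. Phys.
\textbf{107}, 2239 (2017).

\bibitem{han14} F. Hansen, \emph{Multivariate extensions of the Golden-Thompson
inequality}, arXiv:1406.5686, Corollary~3.3 and Theorem~4.2.

\bibitem{lie73} E.~H. Lieb, Adv. Math. \textbf{11}, 267 (1973).

\bibitem{dys78} F.~J. Dyson, E.~H. Lieb, and B. Simon, J. Stat. Phys.
\textbf{18}, 335 (1978).

\bibitem{kad52} R.~V. Kadison, Ann. Math. \textbf{56}, 494 (1952).

\bibitem{pei38} R. Peierls, Phys. Rev. \textbf{54}, 918 (1938).

\bibitem{sim78} B. Simon, J. Funct. Anal. \textbf{28}, 377 (1978).

\end{thebibliography}

\end{document}
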